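# Minimax Rates for Mediation Analysis with Nonignorable Missing Confounders: One Confounder versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow variables identify mediation effects when confounders are missing not at random, and a representer condition makes the efficiency bound finite. We ask whether this suffices for root-$n$ estimation. We study periodic continuous confounders with bounded positive densities, a discrete mediator, a binary outcome, and a shadow variable equal to the confounders plus independent supersmooth error. The missingness mechanism is unrestricted apart from positivity. The representer condition is imposed on the nuisance functions and on each term of the complete-data influence function.

The answer depends on the number of missing confounders. With one, the minimax rate for the mediation functional is $n^{-1/2+o(1)}$. With two that can be missing together, Gaussian error and at least five mediator levels, it is $n^{-1/4+o(1)}$, even in randomized trials with vanishing efficiency loss. We also find the exact exponent for other supersmooth errors and stronger representer conditions. With four missing confounders, the lower bound persists for smooth mechanisms arbitrarily close to missing completely at random. If the condition is imposed only on the influence function of the indirect effect, no polynomial rate is attainable for that effect, even when the efficiency loss is zero.

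**Key Words:** Direct and indirect effects; Ill-posed inverse problem; Minimax lower bound; Missing not at random; Shadow variable.

## 1 Introduction

Mediation analysis splits a treatment effect into a part that passes through an intermediate variable and a part that does not (Pearl, 2001; Imai et al., 2010). The split requires adjustment for common causes of the mediator and the outcome, even when treatment is randomized. Such confounders are often missing for reasons related to their own values, as with unreported income. Identification can be restored by a shadow variable, which is informative about the confounders but has no direct bearing on whether they are recorded. The price is an ill-posed integral equation.

This paper is motivated by Shan, Li and Ai (2024), hereafter SLA, who develop that approach for several missing confounders. Under a representer assumption and further regularity conditions, they obtain a root-$n$ normal estimator in spite of the ill-posedness. They measure the cost of missingness by the increase in the efficiency bound.

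Their representer assumption asks for more than finiteness of that bound. We study how far it can be relaxed, and whether a small efficiency loss means that missingness is cheap. Their application has one missing confounder and their simulations have two. We show that these two cases can behave very differently.

### 1.1 Prior work

Identification through shadow variables was studied by d'Haultfoeuille (2010), Miao and Tchetgen Tchetgen (2018) and Yang et al. (2019).

Inference is well developed for *linear* functionals of the solution to an integral equation. Severini and Tripathi (2012) showed that regular estimation requires a representer. Ai and Chen (2003), Li et al. (2023) and Bennett et al. (2022, 2023) obtained root-$n$ inference under representer or source conditions. In particular, Bennett et al. (2022) need no bound on the ill-posedness. Graham and Rotnitzky (2026) study local inference under uniform source bounds.

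When missingness depends on the mediator or the outcome, mediation effects are in general *nonlinear* in the solution. Chen and Pouzo (2015) treat nonlinear functionals under a condition on the linearization error. Chen and Christensen (2018) and Breunig and Chen (2021) determine minimax rates for quadratic functionals. Their classes are defined by smoothness and do not impose a representer at every law. The same is true of the classical logarithmic rates in deconvolution (Fan, 1991).

Ritov and Bickel (1990) and Robins et al. (2009) showed that finite efficiency bounds can be unattainable when nuisance functions are rough. In our model, all regression and weight functions in the complete-data influence function are analytic. We know of no earlier minimax result for this model, or of a comparable distinction between one confounder and two.

### 1.2 Our contributions

We work in the periodic measurement-error model of Section 2. The Fourier coefficients of the error decay like $\exp(-\lambda|j|^a)$ with $a>1$, so Gaussian error has $a=2$. A number $\beta\ge1$ measures the strength of a termwise representer condition. Already $\beta=1$ makes the efficiency bound uniformly finite.

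First, we show that with one missing confounder the minimax rate is $n^{-1/2+o(1)}$ for every $a$ and $\beta$. The estimator needs neither the error law nor an estimate of the missingness mechanism.

Second, suppose that two confounders can be missing together and the mediator has at least five levels. We show that the minimax rate is
$$
n^{-\min(1/2,\ \beta/2^a)+o(1)}.
$$
For Gaussian error this is $n^{-1/4+o(1)}$ at $\beta=1$, and the exponent reaches $1/2$ exactly at $\beta=2$. The lower bound holds in randomized trials with a known error law. With four missing confounders it also holds for smooth mechanisms, and even when no record lacks more than one confounder.

Third, we show that a condition on the influence function of the indirect effect alone is insufficient, however strong it is. Under any fixed order of smoothness, a logarithmic lower bound holds among laws with zero efficiency loss.

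### 1.3 Organization

Section 2 defines the model and Section 3 the estimator. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. Proofs are in the supplementary material.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals, densities and $\|\cdot\|_2$ refer to the uniform probability measure on $\mathbb T^d$. The Fourier coefficients of $h$ are $h[j]=\int h(x)e^{-\mathrm i j\cdot x}dx$ for $j\in\mathbb Z^d$. The letter $f$ denotes a density or mass function. Positive constants $c$ and $C$ may change between occurrences and do not depend on $n$.

## 2 Mediation functionals and the shadow variable model

### 2.1 Basic framework

Let $V=(T,M,Y)$, where the treatment $T$ and outcome $Y$ are binary and the mediator $M$ takes values in a finite set $\mathcal M$. The confounders are $X\in\mathbb T^d$, and $p_v(x)$ is the joint density of $(V,X)$. Define
$$
\begin{aligned}
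\gamma_m(x)&=E(Y\mid T=1,M=m,x), & \eta(x)&=E\{\gamma_M(x)\mid T=0,x\},\\
b_1(x)&=1/f(T=0\mid x), & b_{2,m}(x)&=f(m\mid T=0,x)/f(T=1,m\mid x).
\end{aligned}
$$
Under sequential ignorability, the mediation functional $E\{Y(1,M(0))\}$ equals $\theta=E\{\eta(X)\}$ (Imai et al., 2010). The natural indirect and direct effects are $\xi=E\{Y(1)\}-\theta$ and $\zeta=\theta-E\{Y(0)\}$. Every law below can be generated by structural equations with independent errors, so it is compatible with sequential ignorability.

With complete data, the efficient influence function of $\theta$ is $\kappa-\theta$ (Tchetgen Tchetgen and Shpitser, 2012), where
$$
\kappa(X,V)=\eta+(1-T)\,b_1(\gamma_M-\eta)+T\,b_{2,M}(Y-\gamma_M). \tag{1}
$$

### 2.2 Shadow variables and representers

The pattern $R\in\mathcal R\subseteq\{0,1\}^d$ records which confounders are observed. The set $\mathcal R$ contains the complete pattern $\mathbf 1$. Write $\bar R=I(R=\mathbf 1)$ and $\omega=1/f(R=\mathbf 1\mid X,V)$. We observe $n$ independent copies of $(R,X_R,V,Z)$.

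Fix $B>1$, $\lambda>0$, $a>1$ and $\beta\ge1$, and put
$$
w(j)=\lambda\sum_{l=1}^d|j_l|^a,\qquad \|h\|_{(\beta)}=\sum_{j\in\mathbb Z^d}|h[j]|\,e^{\beta w(j)}.
$$

**Assumption 1 (Positivity).** $B^{-1}\le p_v(x)\le B$ and $\omega\le B$.

**Assumption 2 (Shadow variable).** $Z=X+\varepsilon$ in $\mathbb T^d$. The error $\varepsilon$ has independent coordinates and is independent of $(X,V,R)$. Its coefficients $\varphi_j=E(e^{-\mathrm i j\cdot\varepsilon})$ satisfy $B^{-1}\le|\varphi_j|e^{w(j)}\le B$.

Missingness may thus depend arbitrarily on $(X,T,M,Y)$, while $Z$ and $R$ are independent given $(X,V)$. No $\varphi_j$ vanishes, so both completeness conditions of SLA hold. A wrapped Gaussian error with variance $\sigma^2$ has $a=2$ and $\lambda=\sigma^2/2$.

**Assumption 3 (Representer of order $\beta$).** For every $m$, each of
$$
\gamma_m,\quad \eta,\quad b_1,\quad b_{2,m},\quad b_1\eta,\quad b_1\gamma_m,\quad b_{2,m}\gamma_m
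$$
has $\|\cdot\|_{(\beta)}$-norm at most $B$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and let $\mathcal F$ be the corresponding set of densities $p=(p_v)$. On $\mathcal P$, the function
$$
\nu(z,v)=\sum_j\kappa(\cdot,v)[j]\,e^{\mathrm i j\cdot z}/\varphi_{-j}
$$
is uniformly bounded and satisfies $E\{\nu(Z,V)\mid X,V\}=\kappa$. Hence
$$
\psi=\kappa-\theta+(\bar R\omega-1)(\kappa-\nu)
$$
is an observed-data influence function for $\theta$, as checked in Section S1. Its variance is
$$
\operatorname{var}(\kappa)+E\{(\omega-1)(\kappa-\nu)^2\}. \tag{2}
$$
The efficiency bound is therefore uniformly finite on $\mathcal P$, and the last term of (2) bounds the efficiency loss.

**Remark 1.** Assumption 5 of SLA requires the representer itself to be a conditional expectation given the shadow variable and other observed variables. Then $\kappa$ is obtained by passing twice through the error law, with a density weight in between. The case $\beta=2$ is the counterpart without that weight. We claim no implication between the two conditions.

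## 3 Nonparametric estimation

Complete cases reveal $\varepsilon=Z-X$. Let $\hat\varphi_j$ be the average of $e^{-\mathrm i j\cdot(Z-X)}$ over these cases, or zero if there are none. Let $\hat m_{v,j}$ be the full-sample average of $I(V=v)e^{-\mathrm i j\cdot Z}$, whose mean is $\varphi_jp_v[j]$. Define
$$
Q_n(q)=\sup_{v,j}\ \varpi_j\,\big|\hat\varphi_j\,q_v[j]-\hat m_{v,j}\big|,\qquad \varpi_j=\prod_{l=1}^d(1+|j_l|)^{-1}.
$$
Fix a countable $L_1$-dense subset of $\mathcal F$. Let $\hat p$ be its first member with $Q_n(\hat p)\le\inf_{\mathcal F}Q_n+1/n$, and set $\hat\theta=\theta(\hat p)$.

The constraint $\hat p\in\mathcal F$ ensures that the fitted law also has a representer. The estimator uses the constants defining $\mathcal F$. Its purpose is to establish attainable rates, and we do not study its computation.

## 4 Asymptotic theory and lower bounds

### 4.1 Convergence rate

**Theorem 1.** *For $n\ge3$, the following hold uniformly over $\mathcal P$.*

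1. *For every $d$, $\ E|\hat\theta-\theta|\le C(\log n)^d\,n^{-\min(1/2,\ \beta/2^a)}$.*
2. *If $\beta>2^{a-1}$, then $E|\hat\theta-\theta|\le Cn^{-1/2}$.*
3. *If $d=1$, then $E|\hat\theta-\theta|\le n^{-1/2}\exp\{C(\log n)^{1/a}\}$.*

Part 3 relies on the conditions on products in Assumption 3. An inequality of Mahler (1960) shows that a product cannot be very smooth through cancellation alone. On the circle, one of any two estimation errors has the smaller effective frequency. Together, these facts control the product of the two errors.

### 4.2 Lower bounds

In this subsection $|\mathcal M|\ge5$, and $B$ is at least a constant depending on $|\mathcal M|$ and $|\mathcal R|$. We fix any error law satisfying Assumption 2, which may be known to the analyst.

**Theorem 2.** *Suppose some pattern in $\mathcal R$ omits at least two confounders. For all large $n$ there are $P_+,P_-\in\mathcal P$ with the given error law such that every estimator $\tilde\theta$ satisfies*
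$$
\max_{\pm}P_\pm\Big[\,|\tilde\theta-\theta(P_\pm)|\ge n^{-\beta/2^a}\exp\{-C(\log n)^{1-1/a}\}\Big]\ge\frac13. \tag{3}
$$
*Under both laws, $X$ is uniform, $f(T=1\mid X)=1/2$ and $E(Y\mid T,X)=1/2$. Thus (3) also holds for $\xi$ and $\zeta$. The last term of (2) tends to zero under both laws.*

Under $P_+$, an outcome regression oscillates along $X_1$ and a mediator density ratio oscillates along $X_2$. Under $P_-$, the two directions are exchanged.

Each oscillation has frequency $J$ and amplitude about $e^{-\beta\lambda J^a}$. Their product has frequency $(J,\pm J)$, so it satisfies Assumption 3. We arrange that the two joint densities differ only at frequencies with a coordinate of size at least $2J$. This difference is undetectable when $e^{-\lambda(2J)^a}$ is smaller than $n^{-1/2}$. The effects nevertheless differ by about $e^{-2\beta\lambda J^a}$, which gives the exponent $\beta/2^a$.

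The missingness mechanisms in Theorem 2 oscillate with nonvanishing amplitude. Two more confounders remove that feature.

**Theorem 3.** *Suppose $d\ge4$ and each of four confounders is omitted by some pattern. Fix positive pattern probabilities $(\pi_r)_{r\in\mathcal R}$ with $\pi_{\mathbf 1}>1/B$. Then all conclusions of Theorem 2 hold. In addition, the two laws can be chosen so that*

1. *$f(r\mid x,v)\to\pi_r$ for every $r$ and $v$;*
2. *each $p_v(\cdot)$ and each $\nu(\cdot,v)$ converges to a constant.*

*The convergence is uniform, together with derivatives of every fixed order.*

For example, about 99% of records may be complete, with each remaining record lacking only one confounder. Under Gaussian error with $\beta=1$, the exponent is still $1/4$.

**Corollary 1.** *In the setting of this subsection,*
$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P}E_P|\tilde\theta-\theta|=
\begin{cases}
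n^{-1/2+o(1)}, & d=1,\\
n^{-\min(1/2,\ \beta/2^a)+o(1)}, & \text{under the conditions of Theorem 2 or 3.}
\end{cases}
$$
*The same rates hold for each of $\theta$, $\xi$ and $\zeta$ over the subclass with $f(T=1\mid X)=1/2$.*

The limit theorems of SLA concern a fixed law, so we also give a lower bound of that kind.

**Corollary 2.** *In the setting of Theorem 2 or 3, add a fully observed confounder $W$ with countably many values. Require Assumptions 1–3 conditionally on each value of $W$. For every sequence of estimators, there is one fixed law of this kind under which $n^{t}(\tilde\theta-\theta)$ is unbounded in probability for every $t>\beta/2^a$. In the setting of Theorem 3, its missingness mechanism has bounded derivatives of every order, uniformly in $W$.*

Completeness, smoothness and a finite efficiency bound therefore cannot by themselves replace the assumptions behind SLA's Theorem 3, or the rate conditions in their Theorem 5. This does not contradict either theorem.

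### 4.3 Efficiency loss for the indirect effect

One might impose a representer condition only on the influence function of the effect of interest. Its strongest form says that this function does not involve $X$. It is then observed, serves as its own representer, and has zero efficiency loss. Even this is insufficient for the indirect effect.

**Theorem 4.** *Let $M$ be binary, let $d\ge1$, and suppose some pattern omits $X_1$. Fix an integer $s\ge1$, a sufficiently large $B$, and an error law satisfying Assumption 2. For all large $n$ there are laws $P_\pm$ with this error law, satisfying Assumptions 1 and 2, such that*

1. *their densities $p_v$ and missingness mechanisms have derivatives up to order $s$ bounded uniformly in $n$;*
2. *under each law, the complete-data efficient influence function of $\xi$ depends only on $V$;*
3. *every estimator satisfies $\max_\pm P_\pm\{|\tilde\xi-\xi(P_\pm)|\ge c(\log n)^{-4s/a}\}\ge1/3$.*

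Under one of these laws, both links of the indirect path are absent and the influence function vanishes. The representer condition for $\xi$ then says nothing about the confounding.

## 5 Discussion

In the model studied here, the strength of representer needed for the exponent $1/2$ depends on the number of missing confounders. Order one suffices for one confounder. Order $2^{a-1}$ is necessary and sufficient under the conditions of Theorem 2 or 3. For Gaussian error this is order two, the counterpart of the condition used by SLA. Below that order, a small efficiency loss does not imply that estimation is easy.

Our results use a periodic domain and additive error, so they do not literally cover the Gaussian-copula design simulated by SLA. We have not determined the rate for two or three confounders under uniformly smooth mechanisms, or for mediators with fewer than five levels. We also do not know whether the subpolynomial factor in Theorem 1(3) can be removed.

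## Supplementary material

### S1 The influence function

The function $\psi=\nu+\bar R\omega(\kappa-\nu)-\theta$ depends only on observed data. Take a regular submodel $P_t$ satisfying the shadow variable condition, and hold $\kappa,\nu,\omega,\theta$ at their values for $t=0$. Then
$$
E_t\psi=E_t\kappa-\theta+E_t\{(\omega/\omega_t-1)(\kappa-\nu)\}.
$$
The last term has derivative zero at $t=0$, because $\omega_0=\omega$ and $E(\kappa-\nu\mid X,V)=0$. Hence $\psi$ is an influence function. Given $(X,V,Z)$, the variable $\bar R\omega-1$ has mean zero and variance $\omega-1$, which gives (2).

### S2 Proof of Theorem 1

We bound a modulus of continuity, in the manner of Donoho and Liu (1991). For $p,p'\in\mathcal F$, primes mark quantities computed from $p'$, and $\Delta h=h'-h$. Suppose that
$$
|\Delta p_v[j]|\le\delta e^{w(j)}\quad\text{for all }v,j. \tag{S1}
$$
We always have $|\Delta p_v[j]|\le2$ as well.

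**Lemma 1.** *Under (S1), $|\theta'-\theta|\le C\delta^\alpha$, where $\alpha=\min(1,2^{1-a}\beta)$.*

*Proof.* We use the multiple robustness of (1). Put
$$
H=\eta'+(1-T)b_1(\gamma'_M-\eta')+Tb_{2,M}(Y-\gamma'_M).
$$
Under $p'$ the last two terms have mean zero, so $E'H=\theta'$. Under $p$,
$$
E\{(1-T)b_1\eta'\}=E\eta',\quad E\{(1-T)b_1\gamma_M'\}=E(Tb_{2,M}\gamma_M'),\quad E(Tb_{2,M}Y)=\theta,
$$
so $EH=\theta$. Therefore
$$
|\theta'-\theta|\le\sum_{v,j}|H(\cdot,v)[j]|\,|\Delta p_v[j]|. \tag{S2}
$$
Convexity gives $w(j+k)\le2^{a-1}\{w(j)+w(k)\}$. Hence $\|uh\|_{(2^{1-a}\beta)}\le\|u\|_{(\beta)}\|h\|_{(\beta)}$, and
$$
\|H(\cdot,v)\|_{(2^{1-a}\beta)}\le C. \tag{S3}
$$
Insert $\min(2,\delta e^{w})\le2\delta^\alpha e^{\alpha w}$ in (S2). ∎

**Lemma 2.** *Let $d=1$. If $u,h$ are real and $\|u\|_{(1)},\|h\|_{(1)},\|uh\|_{(1)}\le B$, then*
$$
|u[j]|\,|h[k]|\le3B^2\,2^{12N}e^{-\lambda N^a},\qquad N=|j|+|k|.
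$$

*Proof.* Since the functions are real, we may take $j,k\ge0$. The case $N=0$ is immediate. Otherwise put
$$
y=a\lambda N^{a-1},\qquad \Gamma=e^{Ny-\lambda N^a},\qquad L(u)=\sum_l|u[l]|e^{ly}.
$$
The norm $L$ is submultiplicative. The concave function $l\mapsto ly-\lambda|l|^a$ is maximized at $N$, so $L(u)$, $L(h)$ and $L(uh)$ are at most $B\Gamma$.

Let $\tilde u,\tilde h$ retain the frequencies $|l|\le3N$. Since $a\le3^{a-1}$, we have $ly\le\lambda|l|^a$ for $|l|>3N$. Thus $L(u-\tilde u)$ and $L(h-\tilde h)$ are at most $B$. The identity
$$
\tilde u\tilde h=uh-(u-\tilde u)h-\tilde u(h-\tilde h)
$$
now gives $L(\tilde u\tilde h)\le3B^2\Gamma$.

For a polynomial $P$, let $\ell(P)$ be the sum of the moduli of its coefficients, and let $\mathsf M(P)=\exp\int\log|P(e^{\mathrm ix})|dx$. Mahler (1960) proved that
$$
\mathsf M(P)\le\ell(P)\le2^{\deg P}\mathsf M(P).
$$
As $\mathsf M$ is multiplicative, $\ell(P)\ell(Q)\le2^{\deg P+\deg Q}\ell(PQ)$. Apply this to $\sum_{|l|\le3N}u[l]e^{ly}z^{l+3N}$ and the corresponding polynomial for $h$. We obtain
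$$
|u[j]|\,|h[k]|\,e^{Ny}\le L(\tilde u)L(\tilde h)\le2^{12N}\cdot3B^2\Gamma .\qquad∎
$$

**Lemma 3.** *If $d=1$ and (S1) holds with $0<\delta\le1/2$, then*
$$
|\theta'-\theta|\le\delta\exp[C\{\log(1/\delta)\}^{1/a}].
$$

*Proof.* Write $\bar\delta$ for any quantity of the form on the right.

*Step 1: reduction to three products.* Assumption 3 and (S1) give $|E\kappa'-\theta'|\le C\delta$. Subtracting $EH=\theta$ from $E\kappa'$, and using the definitions of $\gamma$ and $\eta$, gives
$$
E\kappa'-\theta=E\{(1-T)\Delta b_1(\Delta\gamma_M-\Delta\eta)-T\Delta b_{2,M}\Delta\gamma_M\}.
$$
It therefore suffices to prove
$$
\|\Delta u\|_2\|\Delta h\|_2\le\bar\delta\quad\text{for }\{u,h\}=\{b_1,\gamma_m\},\ \{b_1,\eta\},\ \{b_{2,m},\gamma_m\}. \tag{S4}
$$

*Step 2: a frequency bound.* Write $h_{\ge J}$, $h_{>J}$ and $h_{\le J}$ for the parts of a Fourier series with $|j|$ in the indicated range. Let $u,h$ satisfy the conditions of Lemma 2. Let $\chi$ be a trigonometric polynomial of degree at most $J$ with $\|\chi\|_2\le1$. Then
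$$
\begin{aligned}
\|h_{\ge J}\|_2\,\Big|\int\Delta p_v\,u\chi\Big|
&\le\sum_{|k|\ge J}\sum_j|h[k]|\,|u[j]|\,(2J+1)\min\{2,\delta e^{\lambda(|j|+J)^a}\}\\
&\le C\sum_{N\ge0}(N+1)^2\,2^{12N}\min(e^{-\lambda N^a},\delta)\ \le\ \bar\delta .
\end{aligned} \tag{S5}
$$
The second inequality replaces $J$ by $|k|$ and uses Lemma 2. For the third, split the sum at $N=\{2\log(1/\delta)/\lambda\}^{1/a}$. Beyond that point $e^{-\lambda N^a}\le\delta e^{-\lambda N^a/2}$, and the remaining series converges because $a>1$.

*Step 3: equations for the differences.* Let $f_{tm}=\sum_yp_{tmy}$, $f_0=\sum_mf_{0m}$ and $f_X=\sum_vp_v$. The nuisance functions solve
$$
f_{1m}\gamma_m=p_{1m1},\quad f_0b_1=f_X,\quad f_0\eta=\sum_mf_{0m}\gamma_m,\quad f_{1m}b_{2,m}=f_{0m}b_1 .
$$
Subtracting these equations from their primed versions yields
$$
\begin{aligned}
f'_{1m}\Delta\gamma_m&=\Delta p_{1m1}-\gamma_m\Delta f_{1m},\\
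f'_0\Delta b_1&=\Delta f_X-b_1\Delta f_0,\\
f'_0\Delta\eta&=\textstyle\sum_m\gamma_m\Delta f_{0m}-\eta\Delta f_0+\sum_mf'_{0m}\Delta\gamma_m,\\
f'_{1m}\Delta b_{2,m}&=b_1\Delta f_{0m}-b_{2,m}\Delta f_{1m}+f'_{0m}\Delta b_1 .
\end{aligned} \tag{S6}
$$
Each weight $f'$ on the left lies in $[B_1^{-1},B_1]$, where $B_1=2|\mathcal M|B$.

Put $c_1=1/(2B_1^2)$. For real $g\ne0$, let $J(g)$ be the least $J\ge0$ with $\|g_{>J}\|_2\le c_1\|g\|_2$. Set $\chi_g=g_{\le J(g)}/\|g\|_2$. Minimality and the Cauchy–Schwarz inequality give, respectively,
$$
\|g_{\ge J(g)}\|_2\ge c_1\|g\|_2,\qquad \int f'g\chi_g\ge(B_1^{-1}-B_1c_1)\|g\|_2=\frac{\|g\|_2}{2B_1}. \tag{S7}
$$

*Step 4: proof of (S4).* Take a pair with both differences nonzero. Name its members so that $J(\Delta u)\le J(\Delta h)=:J$. By (S7), one of $\|h_{\ge J}\|_2$ and $\|h'_{\ge J}\|_2$ is at least $c_1\|\Delta h\|_2/2$. The claim is symmetric in $p$ and $p'$, so suppose it is the first.

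Integrate the equation for $\Delta u$ in (S6) against $\chi_{\Delta u}$, and multiply by $\|\Delta h\|_2$. By (S7), the left side is at least $\|\Delta u\|_2\|\Delta h\|_2/(2B_1)$. We bound the right side in three cases.

- If $u$ is $\gamma_m$ or $b_1$, its equation contains only terms $\Delta p_v$ and $u\Delta p_v$. Apply (S5) to $(1,h)$ and $(u,h)$. In particular, this proves (S4) for $\{b_1,\gamma_m\}$.
- If $u=\eta$, then $h=b_1$. Apply (S5) to $(\gamma_m,b_1)$ and $(\eta,b_1)$. What remains is at most $C\sum_m\|\Delta\gamma_m\|_2\|\Delta b_1\|_2$, which is already bounded by $\bar\delta$.
- If $u=b_{2,m}$, then $h=\gamma_m$. Apply (S5) to $(b_1,\gamma_m)$ and $(b_{2,m},\gamma_m)$. What remains is at most $C\|\Delta b_1\|_2\|\Delta\gamma_m\|_2\le\bar\delta$.

Assumption 3 covers every product used here. ∎

*Proof of Theorem 1.* Let $n_1$ be the number of complete cases. Independence of $\varepsilon$ and $R$ gives
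$$
E|\hat\varphi_j-\varphi_j|^2\le E\{2/(n_1+1)\}\le2B/n .
$$
Also $E|\hat m_{v,j}-\varphi_jp_v[j]|^2\le1/n$. Put $S=\sup_j\varpi_j|\hat\varphi_j-\varphi_j|$. Since $\sum_j\varpi_j^2<\infty$, both $ES^2$ and $EQ_n(p)^2$ are at most $C/n$.

The triangle inequality and the definition of $\hat p$ give
$$
\varpi_j|\varphi_j|\,\big|\hat p_v[j]-p_v[j]\big|\le\Xi:=2Q_n(p)+2S+1/n,\qquad E\Xi\le Cn^{-1/2}. \tag{S8}
$$
If $w(j)\le\log n$, then $1/\varpi_j\le C(\log n)^d$. Otherwise $2e^{w(j)}/n\ge2$. Hence (S1) holds for $p'=\hat p$ with
$$
\delta=C(\log n)^d\,\Xi+2/n .
$$
Part 1 follows from Lemma 1 and Jensen's inequality. Part 3 follows from Lemma 3 and $\log(1/\delta)\le\log n$; when $\delta>1/2$, use $|\hat\theta-\theta|\le2\delta$.

For part 2, insert (S8) directly in (S2). The norm in (S3) now has order greater than one, which absorbs the polynomial factor $1/\varpi_j$. Thus $|\hat\theta-\theta|\le C\Xi$. ∎

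### S3 Two constructions

Let $\Pi$ be the orthogonal projection of $L_2(\mathbb T^D)$ onto the frequencies in $\{-1,0,1\}^D$.

**Lemma 4.** *Let $D=2$, or let $D=4$ and $\epsilon>0$ be sufficiently small. There are probability densities $g_\pm$ on $\mathbb T^D$ with values in $[1/50,50]$, and linear combinations $F_\pm,G_\pm$ of the functions $\cos u_l,\sin u_l$ with coefficients bounded by two, such that:*

*(a) for each sign, $F_\pm$ and $G_\pm$ involve disjoint sets of coordinates;*

*(b) each of $\Pi g_\pm$, $\Pi(g_\pm F_\pm)$ and $\Pi(g_\pm G_\pm)$ is the same for both signs;*

*(c) every frequency of $\Pi(g_\pm F_\pm G_\pm)$ has at most two nonzero entries;*

*(d) $\int g_-F_-G_--\int g_+F_+G_+$ equals $1/40$ if $D=2$, and $\epsilon^5$ if $D=4$.*

*For $D=4$, $g_\pm-1$ are trigonometric polynomials of bounded degree with coefficients $O(\epsilon)$.*

*Proof for $D=2$.* Put $z_0=4/5+\mathrm i/40$ and define
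$$
z_\pm(u)=z_0\pm2\mathrm i(1-z_0)\sin(u_1+u_2),\qquad
g_\pm(u)=\frac{1-|z_\pm(u)|^2}{|e^{\mathrm i(u_1-u_2)}-z_\pm(u)|^2}.
$$
The point $z_\pm(u)$ lies on the segment joining $0.85+0.425\mathrm i$ and $0.75-0.375\mathrm i$. Its modulus is below $0.96$, so $1/49\le g_\pm\le49$.

The map $u\mapsto(u_1+u_2,u_1-u_2)$ preserves the uniform law. Given $u_1+u_2$, the function $g_\pm$ is a Poisson kernel in $u_1-u_2$, with mass one and first trigonometric moment $z_\pm$. Therefore $\int g_\pm=1$ and
$$
\begin{aligned}
\textstyle\int g_\pm e^{\mathrm i(u_1+u_2)}&=0, & \textstyle\int g_\pm e^{\mathrm i(u_1-u_2)}&=z_0,\\
\textstyle\int g_\pm e^{2\mathrm iu_1}&=\mp(1-z_0), & \textstyle\int g_\pm e^{-2\mathrm iu_2}&=\pm(1-z_0).
\end{aligned}
$$
The densities are invariant under $u\mapsto u+(\pi,\pi)$, so their coefficients vanish when $j_1+j_2$ is odd. It follows that $\Pi g_+=\Pi g_-$.

For $U=(\cos u_1,\sin u_1,\cos u_2,\sin u_2)^\top$, the matrices $80\int g_+UU^\top$ and $80\int g_-UU^\top$ are
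$$
\begin{pmatrix}32&1&32&-1\\1&48&1&32\\32&1&48&1\\-1&32&1&32\end{pmatrix},
\qquad
\begin{pmatrix}48&-1&32&-1\\-1&32&1&32\\32&1&32&-1\\-1&32&-1&48\end{pmatrix}.
$$
Take
$$
F_+=\cos u_1,\quad G_+=\sin u_2,\qquad F_-=\cos u_2,\quad G_-=\sin u_1 .
$$
By the same invariance, $\Pi(g_\pm F_\pm)$ and $\Pi(g_\pm G_\pm)$ lie in the span of $U$. Columns 1 and 4 of the first matrix equal columns 3 and 2 of the second, which proves (b). The integrals in (d) are $1/80$ and $-1/80$. Parts (a) and (c) are immediate.

*Proof for $D=4$.* Now let $U_l=\sqrt2\cos u_l$. The monomials $U^k$ with $k\in\{0,1,2\}^4$ are linearly independent. For a symmetric matrix $\Sigma$, their span therefore contains a unique $g_\Sigma$ with
$$
\int g_\Sigma UU^\top=\Sigma,\qquad \int g_\Sigma U^k=\int U^k\quad\text{whenever }\textstyle\sum_lk_l\ne2 .
$$
This function is affine in $\Sigma$, and $g_I=1$. Put $g_\pm=g_{\Sigma_\pm}$, where both matrices have off-diagonal entries
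$$
\Sigma_{12}=0,\quad \Sigma_{13}=\Sigma_{24}=-\epsilon-\epsilon^2,\quad \Sigma_{14}=\Sigma_{23}=\epsilon,\quad \Sigma_{34}=-2\epsilon^2-\epsilon^3 .
$$
The diagonal of $\Sigma_+$ is $(1+\epsilon,1+\epsilon,1,1)$. That of $\Sigma_-$ is $(1,1,q,q)$, with $q=1+\epsilon-2\epsilon^3-\epsilon^4$. Take
$$
\begin{aligned}
F_+&=\epsilon^2U_1+(1+\epsilon)U_3, & G_+&=\epsilon^2U_2+(1+\epsilon)U_4,\\
F_-&=\epsilon^2U_2+U_3, & G_-&=\epsilon^2U_1+U_4 .
\end{aligned}
$$
Part (a) and the stated bounds hold for small $\epsilon$.

All these functions are even in each coordinate. On such functions, $\Pi$ is the projection onto the orthonormal products $U_K=\prod_{l\in K}U_l$. The common off-diagonal entries give $\Pi g_+=\Pi g_-$.

If $|K|\ne1$, then $\int g_\pm U_lU_K=\int U_lU_K=0$. For the remaining coefficients, matrix multiplication gives, for either sign,
$$
\int g_\pm F_\pm U=\big(-\epsilon-\epsilon^2,\ \ \epsilon+\epsilon^2,\ \ 1+\epsilon-\epsilon^3-\epsilon^4,\ \ -2\epsilon^2-2\epsilon^3-\epsilon^4\big)^\top. \tag{S9}
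$$
Exchanging coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$ preserves $\Sigma_\pm$ and turns $F_\pm$ into $G_\pm$. This proves (b).

If $l\ne l'$ and $|K|\ge3$, then $\int g_\pm U_lU_{l'}U_K=\int U_lU_{l'}U_K=0$, which proves (c). Finally, $G_--G_+$ has coefficient vector $(\epsilon^2,-\epsilon^2,0,-\epsilon)$. Its inner product with (S9) is $\epsilon^5$, which proves (d). ∎

### S4 Proofs of Theorems 2 and 3 and the corollaries

**Lemma 5.** *Consider two laws satisfying Assumption 2 with the same error law. Suppose their joint densities satisfy $c\le f_\pm(r,x,v)\le C$. Suppose also that every frequency $j$ of $f_+(r,\cdot,v)-f_-(r,\cdot,v)$ has $|j_l|\ge N$ for some coordinate $l$ omitted by $r$. Then the $\chi^2$-divergence between the observed-data laws is $O(e^{-2\lambda N^a})$.*

*Proof.* Given $R=r$, an observation is equivalent to $(V,X_r,Z_{-r})$ together with $\varepsilon_r$, where $-r$ denotes the omitted coordinates. The vector $\varepsilon_r$ is independent of the rest and has the same law in both cases, so it can be discarded.

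The joint density of $(R,V,X_r,Z_{-r})$ at $R=r$ is the convolution of $f_\pm(r,\cdot,v)$ with the error law in the omitted coordinates. It is at least $c$. This convolution multiplies each nonzero coefficient of the difference by a number of modulus at most $Be^{-\lambda N^a}$. Parseval's identity completes the proof. ∎

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If the sample laws have total variation distance $\mathrm{TV}$, the average probability of an error of at least half the parameter difference is at least $(1-\mathrm{TV})/2$. Moreover, $\mathrm{TV}\to0$ when $n\chi^2\to0$.

*Step 1: the complete-data laws.* For a large integer $J$, put
$$
\epsilon=e^{-(\log J)^2},\qquad A=\epsilon e^{-\beta\lambda J^a},\qquad c_0=1/100 .
$$
Use Lemma 4 with $D=2$ for Theorem 2 and $D=4$ for Theorem 3. Number the confounders named in the theorem first. We suppress the sign, apply $\Pi$ in the variable $u$, and evaluate all functions at $u=(Jx_1,\ldots,Jx_D)$.

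Let $X$ be uniform and let $T$ be an independent fair coin. The mediator levels are $0$ and the four pairs $(s,t)\in\{-1,1\}^2$. Write $\rho_m=f(m\mid T=0,x)/f(m\mid T=1,x)$. At level $0$, set
$$
f(0\mid T=1,x)=c_0g,\qquad \rho_0=1+AG,\qquad \gamma_0=\tfrac12+AF .
$$
At level $m=(s,t)$, set $\rho_m=1+s/2$, $\gamma_m=1/2+t/4$ and
$$
f(m\mid T=1,x)=\tfrac14-\tfrac{c_0}4\big\{g+2sA\,gG+4tA\,gF+8stA^2(I-\Pi)(gFG)\big\}.
$$
In the control arm, let $Y$ be an independent fair coin. If $|\mathcal M|>5$, split one of the last four levels into equally likely copies.

For large $J$, all these probabilities are bounded away from zero. Summing over $m$ with weights $f(m\mid T=1,x)$, the four quantities
$$
1,\qquad \rho_m-1,\qquad \gamma_m-\tfrac12,\qquad(\rho_m-1)(\gamma_m-\tfrac12)
$$
have totals $1$, $0$, $0$ and $c_0A^2\Pi(gFG)$. Thus both mediator distributions are valid, $E(Y\mid T,X)=1/2$, and
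$$
\eta=\tfrac12+c_0A^2\Pi(gFG).
$$
By Lemma 4(d), in either construction,
$$
|\theta(P_+)-\theta(P_-)|\ge c\,\epsilon^7e^{-2\beta\lambda J^a}. \tag{S10}
$$

*Step 2: Assumption 3.* Here $b_1=2$ and $b_{2,m}=2\rho_m$. By Lemma 4(a) and (c), each function in Assumption 3 is a bounded constant plus a bounded number of terms of two kinds:

- coefficients $O(A)$ at frequencies with $w(j)=\lambda J^a$;
- coefficients $O(A^2)$ at frequencies with $w(j)\le2\lambda J^a$.

Each nonconstant part thus has $\|\cdot\|_{(\beta)}$-norm $O(\epsilon)$, and Assumption 3 holds. The functions $\kappa(\cdot,v)$ and $\nu(\cdot,v)$ have the same constant term and nonconstant parts of size $O(\epsilon)$. Once Assumption 1 is verified, the last term of (2) is therefore $O(\epsilon^2)$.

*Step 3: the missingness mechanisms.* Each $p_v$ is a linear combination of
$$
1,\quad g,\quad gF,\quad gG,\quad (I-\Pi)(gFG),
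$$
with coefficients common to both signs. By Lemma 4(b), every frequency of $p_{+,v}-p_{-,v}$ has $|j_l|\ge2J$ for some $l\le D$.

For Theorem 2, let $r^*$ omit $X_1$ and $X_2$. Let $p_*>0$ be a lower bound for all $p_{\pm,v}$ that does not depend on $J$. Set $f_\pm(r,x,v)=p_*/|\mathcal R|$ for $r\ne r^*$, and assign the rest of $p_{\pm,v}(x)$ to $r^*$. Assumption 1 holds when $B$ exceeds a constant depending on $|\mathcal M|$ and $|\mathcal R|$.

For Theorem 3, write $p_{+,v}-p_{-,v}=\sum_{l=1}^4h_{l,v}$, assigning each frequency to the first $l$ with $|j_l|\ge2J$. Each $h_{l,v}$ is real. Choose a pattern $r(l)$ omitting $X_l$, and put
$$
f_-(r,x,v)=\pi_rp_{-,v}(x),\qquad f_+(r,x,v)=\pi_rp_{-,v}(x)+\sum_{l:\,r(l)=r}h_{l,v}(x).
$$
Each $h_{l,v}$ is a trigonometric polynomial in $Jx$ of bounded degree with coefficients $O(\epsilon)$. So are $p_{\pm,v}$ and $\nu(\cdot,v)$, after subtracting fixed constants. Since $\epsilon J^k\to0$ for every $k$, positivity, Assumption 1 and both convergence claims follow.

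In either case, Lemma 5 gives
$$
\chi^2\le Ce^{-2\lambda(2J)^a}. \tag{S11}
$$

*Step 4: choice of $J$.* Take the least $J$ with $\lambda(2J)^a\ge\frac12\log n+\log\log n$. Then $n\chi^2\to0$, and
$$
\lambda(2J)^a=\tfrac12\log n+O\{(\log n)^{1-1/a}\}.
$$
Half the difference in (S10) is consequently at least $n^{-\beta/2^a}\exp\{-C(\log n)^{1-1/a}\}$. The two-point bound proves (3). Since $\zeta=-\xi=\theta-1/2$, it also applies to both effects. This proves Theorems 2 and 3. ∎

*Proof of Corollary 1.* Laws under which $X$, $V$ and $R$ are mutually independent contain a regular multinomial submodel of $\mathcal P$. Each target is a nonconstant smooth function on it, including when $f(T=1)=1/2$. The two-point bound gives the lower bound $cn^{-1/2}$.

Combine this with Theorems 1–3. Under randomization, the arm means estimate $E\{Y(t)\}$ with risk $O(n^{-1/2})$, so the upper bounds transfer to $\xi$ and $\zeta$. ∎

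*Proof of Corollary 2.* We use the standard device of independent signs at infinitely many scales, as in Ritov and Bickel (1990). Let $P_{J,\pm}$ be the laws constructed above, for $J\ge J_0$. Give $W=J$ probability proportional to $2^{-J}$. For a sign sequence $\sigma$, let the conditional law given $W=J$ be $P_{J,\sigma_J}$.

Put $n_J=\lfloor e^{2\lambda(2J)^a}\rfloor$. By (S11), flipping only $\sigma_J$ gives $n_J\chi^2\le C2^{-J}$, whatever the other signs. By (S10) and $a>1$, it changes $\theta$ by an amount $d_J\ge n_J^{-\beta/2^a-o(1)}$.

For independent fair signs, the two-point bound gives
$$
E_\sigma\,P_\sigma\big(|\tilde\theta_{n_J}-\theta|\ge d_J/2\big)\ge\tfrac12-o(1).
$$
By the reverse Fatou lemma, some fixed $\sigma$ makes the upper limit of these probabilities at least $1/2$. This law has the required property. ∎

### S5 Proof of Theorem 4

Let $h(x)=J^{-s}\cos(Jx_1)$ and $\vartheta=\int h^2=J^{-2s}/2$. Write $\bar t=2t-1$, and define $\bar m,\bar y$ similarly. Put
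$$
p_{+,v}=\tfrac18(1+\bar th)(1+\bar mh)(1+\bar yh),\qquad
p_{-,v}=\int p_{+,v}=\tfrac18\{1+\vartheta(\bar t\bar m+\bar t\bar y+\bar m\bar y)\}.
$$
Under $p_+$, the variables $T,M,Y$ are independent given $X$. Hence $\xi=0$, $\gamma_m=\eta=E(Y\mid T=1,X)$ and $b_{2,m}=1/f(T=1\mid X)$. Expression (1) then equals the uncentered efficient influence function of $E\{Y(1)\}$. The influence function of $\xi$ is therefore zero.

Under $p_-$, $X$ is independent of $V$. All nuisance functions are free of $x$, so the influence function depends only on $V$. Moreover,
$$
f(M=1\mid T=1)-f(M=1\mid T=0)=\vartheta,\qquad \gamma_1-\gamma_0=\frac{\vartheta}{1+\vartheta}.
$$
Thus $\xi=\vartheta^2/(1+\vartheta)\ge cJ^{-4s}$.

Choose $r^*$ omitting $X_1$, and set
$$
f_-(r,x,v)=p_{-,v}/|\mathcal R|,\qquad f_+(r,x,v)=f_-(r,x,v)+I(r=r^*)\{p_{+,v}(x)-p_{-,v}\}.
$$
For large $J$, Assumption 1 holds and the derivatives up to order $s$ are uniformly bounded. The difference has only frequencies with $|j_1|\in\{J,2J,3J\}$.

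Take the least $J$ with $\lambda J^a\ge\log n$. Lemma 5 gives $n\chi^2=O(1/n)$, while the indirect effects differ by at least $c(\log n)^{-4s/a}$. The two-point bound completes the proof. ∎
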